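\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\M}{\mathrm{M}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\KM}{\mathrm{KM}}
\newcommand{\KPOD}{\mathrm{KPOD}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cM}{\mathcal{M}^\ast}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hM}{\widehat{\mathrm{M}}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Generic inconsistency of\\ the $k$-means clustering for missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-POD clustering applies the $k$-means criterion to the observed entries of an incomplete data matrix.
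For bounded data missing completely at random, Terada and Guan proved that it converges to the minimizers of its own expected loss, and gave numerical evidence that these are not the $k$-means centers.
We prove this inconsistency, assuming only a finite second moment.
For every $k\ge2$ and every mechanism that produces both complete and partly observed rows, the centers and the partition are inconsistent on an open dense set of distributions.
For $k=2$ and independently missing entries, the centers are inconsistent for \emph{every} distribution with a positive density.
The latter statement is false for each $k\ge3$.
Finally, we characterize all continuous losses that are Fisher consistent for the $k$-means centers.
It follows that an extension of the $k$-means loss to incomplete rows is Fisher consistent only if its expected loss is, up to a constant, that of complete-case analysis.
\end{abstract}

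\noindent{\it Keywords:} Missing data, $k$-POD clustering, inconsistency, Fisher consistency.

\section{Introduction}

With complete data, the centers estimated by the $k$-means clustering converge to the minimizers of the expected $k$-means loss \citep{pollard1981}.
When entries are missing completely at random (MCAR), one can keep this limit by discarding the incomplete rows, but few rows may remain.
The $k$-POD clustering of \citet{chi2016}, also proposed by \citet{wang2019}, uses all the observed entries.
If $R_{ij}\in\{0,1\}$ indicates that $X_{ij}$ is observed, it chooses the matrix of centers $\M=(\mu_1,\dots,\mu_k)^T\in\Rb^{k\times p}$ to minimize
\begin{equation}\label{eq:emp}
\frac1n\sum_{i=1}^n\min_{1\le l\le k}\sum_{j=1}^pR_{ij}(X_{ij}-\mu_{lj})^2 .
\end{equation}

\citet{terada2024} observed that, under MCAR, the expectation of \eqref{eq:emp} is a mixture of $k$-means losses on subsets of the variables.
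Their main theorem (Theorem~2.2 there) states that, for bounded data, the estimator converges almost surely to the set of minimizers of this mixture.
To conclude that the method is inconsistent, one must also know that these minimizers are not those of the $k$-means loss.
They state that this is so in general and support the statement by simulations, but the theorem does not decide it for any distribution.

Subsequent work has mainly given positive results.
For compactly supported data and a unique minimizer, \citet{guan2026} extended convergence to general missing mechanisms and proved asymptotic normality under MCAR and regularity conditions.
The same paper gives a sufficient condition for convergence to the $k$-means centers, namely that the clusters are bounded and widely separated in every variable.
\citet{even2026} studied the different problem of recovering the labels of a Gaussian mixture, using a modified criterion.
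To our knowledge, it has remained open whether inconsistency is the rule or the exception, and whether another loss for the incomplete rows could remove it.

In this paper, we answer both questions.
We first remove the boundedness assumption from the theorem of \citet{terada2024}, so that it covers Gaussian mixtures.
Our main result, Theorem~\ref{thm:main}, then compares the two limits.
They differ, as centers and as partitions, on an open dense set of distributions, however small the missing rate is.
With two clusters and independently missing entries, the centers differ for every distribution with a positive density.
With three or more clusters there are exceptions with a positive density, and we construct one that works for all MCAR mechanisms with complete cases.
Theorem~\ref{thm:gauss} shows that exceptions are rare among Gaussian mixtures.

Theorem~\ref{thm:loss} shows that the difficulty is not special to \eqref{eq:emp}.
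For $k=1$, the losses whose expectation is minimized at the mean form the large family of Bregman losses \citep{savage1971,banerjee2005,gneiting2011}.
We show that for $k,p\ge2$ the corresponding family contains only the $k$-means loss, up to scale and a term free of $\M$.
Thus the only consistent losses for incomplete data are the augmented inverse probability weighted versions of the $k$-means loss, in the sense of \citet{robins1994}.

\section{Inconsistency of $k$-POD clustering and related methods}

Throughout, $k\ge2$ and $p\ge2$.
Let $\cP$ be the set of distributions on $\Rb^p$ with a finite second moment, with the topology of the Wasserstein distance $W_2$.
Let $X,X_1,X_2,\dots$ be independent with distribution $P\in\cP$.
The patterns $R_i\in\{0,1\}^p$ are independent and identically distributed, and are independent of the data.
Write $w_r$ for the probability that $R_i=r$, and $\cR=\{r\neq0: w_r>0\}$.
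A pattern is \emph{partial} if it is neither $0$ nor $1_p=(1,\dots,1)^T$.

Put $\ip{x}{y}_r=\sum_jr_jx_jy_j$ and $\|x\|_r^2=\ip{x}{x}_r$, and let $x\circ r$ be the entrywise product.
By Proposition~2.1 of \citet{terada2024}, the two expected losses are
\[
L^{(\KM)}=L_{1_p}\quad\text{and}\quad L^{(\KPOD)}=\sum_{r\in\cR}w_rL_r,
\quad\text{where}\quad L_r(\M)=E\Big[\min_l\|X-\mu_l\|_r^2\Big].
\]
We call their minimizers over $\Rb^{k\times p}$ \emph{solutions}, and denote the sets of solutions by $\cM_\KM$ and $\cM_\KPOD$.
Uniqueness is always understood up to relabelling.
We use the norm $\|\M\|=\max_l\|\mu_l\|$, and $d$ is the corresponding distance to a set.
Let $\hM$ be any minimizer of \eqref{eq:emp}, and define
\[
\gamma(P)=\min\big(L^{(\KM)}+L^{(\KPOD)}\big)-\min L^{(\KM)}-\min L^{(\KPOD)}\ \ge0 .
\]

We begin with convergence for unbounded data.
The elementary facts that we need are collected in Lemma~\ref{lem:basic} in the appendix.

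\begin{prop}\label{prop:conv}
For every $P\in\cP$, the three minima above are attained, and $\gamma(P)>0$ if and only if $\cM_\KM\cap\cM_\KPOD=\emptyset$.
Almost surely,
\[
L^{(\KPOD)}(\hM)\to\min L^{(\KPOD)},\qquad d(\hM,\cM_\KPOD)\to0,
\]
and
\[
\liminf_{n}d(\hM,\cM_\KM)^2\ \ge\ \liminf_n\big\{L^{(\KM)}(\hM)-\min L^{(\KM)}\big\}\ \ge\ \gamma(P).
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:basic}(a) applies to all three losses and gives the first assertion.
Almost surely, $n^{-1}\sum_i1\{R_i=r\}\delta_{X_i}$ converges to $w_rP$ weakly and with second moments, for each $r\in\cR$.
The two limits therefore follow from parts (a) and (b) of the lemma.
In the last display, the first inequality follows from part (c).
The second follows from the first limit and the definition of $\gamma(P)$.
\end{proof}

Thus $\gamma(P)>0$ means that the estimator almost surely stays away from every $k$-means solution and has a nonvanishing excess loss.
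For two clusters, the source of the bias can be identified explicitly.
Write $t_-=\max(-t,0)$.

\begin{prop}\label{prop:two}
Let $k=2$, let $P\in\cP$ not be a point mass, and let $\M\in\cM_\KM$ have the centers $c\pm v$.
Let $S=\sgn\ip{X-c}{v}$ be the $k$-means label, and put
\[
D=\sum_{r\in\cR}w_r\|v\|_r^2,\qquad e=\sum_{r\in\cR}w_rE\big[(S\ip{X-c}{v}_r)_-\big].
\]
If $w_{1_p}>0$, then
\[
\liminf_n\|\hM-\M\|\ \ge\ d(\M,\cM_\KPOD)\ \ge\ 2e/\sqrt D\quad\text{a.s.}
\]
If moreover $\M\in\cM_\KPOD$, then for each $r\in\cR$, either $S\ip{X-c}{v}_r>0$ almost surely or $X\circ r$ is almost surely constant.
\end{prop}

\begin{proof}
We have $v\ne0$ and $S\ne0$ almost surely, and each center is the mean of its cluster (see Lemma~\ref{lem:basic} and the remark after it).
Hence $E[S(X-c)]=v$, and so $E[S\ip{X-c}{v}_r]=\|v\|_r^2$ for every $r$.
Since $|t|=t+2t_-$, it follows that $\sum_rw_rE|\ip{X-c}{v}_r|=D+2e$.
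If $\M_t$ has the centers $c\pm tv$ with $t\ge0$, then
\[
L^{(\KPOD)}(\M_t)=\sum_rw_rE\|X-c\|_r^2+Dt^2-2(D+2e)t .
\]
Moving from $t=1$ to $t=1+2e/D$ lowers this by $4e^2/D$.
By Lemma~\ref{lem:basic}(c), every $\N\in\cM_\KPOD$ therefore satisfies $\|\M-\N\|^2\ge4e^2/D$.
With Proposition~\ref{prop:conv}, this proves the display.

If $\M\in\cM_\KPOD$, then $e=0$, so $S\ip{X-c}{v}_r\ge0$ almost surely for $r\in\cR$.
By Lemma~\ref{lem:basic}(d), on the event $\ip{X-c}{v}_r=0$ we have $X\circ r=(c+v)\circ r=(c-v)\circ r$ almost surely.
If this event has positive probability, then $v\circ r=0$, the event is certain, and $X\circ r=c\circ r$ almost surely.
\end{proof}

In words, as soon as a partial pattern puts a positive fraction of the points in the wrong cluster, the $k$-POD loss is lowered by pushing the two centers apart.
The effects of different patterns cannot cancel.

To compare partitions, let $a_\M(x)$ be the smallest index of a center of $\M$ nearest to $x$, and let
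\[
\err(\N,\M)=\min_\tau P\big\{x: a_\M(x)\ne\tau(a_\N(x))\big\},
\]
where $\tau$ ranges over the permutations of the labels.
Our main result is the following.

\begin{theorem}\label{thm:main}
Assume that $\cR$ contains $1_p$ and at least one partial pattern.
\begin{itemize}
\item[(a)] For every $k\ge2$, there is an open dense set $\mathcal U\subset\cP$ such that every $P\in\mathcal U$ satisfies
\[
\gamma(P)>0\quad\text{and}\quad\liminf_n\inf_{\M\in\cM_\KM}\err(\hM,\M)>0\quad\text{a.s.}
\]
\item[(b)] Let $k=2$, and assume that each variable is missing in some pattern of $\cR$.
Then $\gamma(P)>0$ for every $P\in\cP$ whose support is the closure of a connected open set.
\item[(c)] For every $k\ge3$, there is a $P\in\cP$ with an everywhere positive density and a unique $k$-means solution such that $\cM_\KPOD=\cM_\KM$ for all $w$ with $w_{1_p}>0$.
\end{itemize}
\end{theorem}

The assumptions on $\cR$ hold when the entries are observed independently with probabilities in $(0,1)$.
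An open dense set meets each dense subclass of $\cP$ in a relatively open dense set.
Hence (a) also holds within the bounded distributions, and within the finite Gaussian mixtures with an unrestricted number of components.
Part (c) shows that (b) extends to no larger $k$.
It also shows that, for $k\ge3$, consistency does not require the clusters to have separated supports.

The next result gives a measure-theoretic statement for a given Gaussian mixture.
The $k$-means solutions rotate with the data, whereas the missing patterns are tied to the coordinate axes.

\begin{theorem}\label{thm:gauss}
Let $X$ follow a finite mixture of nondegenerate Gaussian distributions, with $J<\infty$ $k$-means solutions up to relabelling.
Suppose that the entries are observed independently with probability $q$.
For Haar-almost every orthogonal matrix $O$, the distribution of $OX$ has $\gamma>0$ for all but at most $J(p-2)$ values of $q\in(0,1)$.
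\end{theorem}

Finally, consider any method that minimizes $n^{-1}\sum_i\ell_{R_i}(X_i\circ R_i,\M)$.
The functions $\ell_r$ are real-valued, continuous in $\M$ and invariant under relabelling, and they may depend on $w$.
The expected loss is $E[F(X,\M)]$, where
\[
F(x,\M)=\sum_{r\in\{0,1\}^p}w_r\,\ell_r(x\circ r,\M).
\]
We call the method \emph{Fisher consistent} if, for every finitely supported $P$ with a unique $k$-means solution, that solution minimizes $E[F(X,\cdot)]$.
This is necessary for consistency on all bounded distributions.
Indeed, for finitely supported $P$ the empirical loss converges locally uniformly, almost surely, so every limit point of its minimizers minimizes the expected loss.

\begin{theorem}\label{thm:loss}
Let $w$ be arbitrary. A method is Fisher consistent if and only if there are a constant $c\ge0$ and a function $h$ such that
\begin{equation}\label{eq:form}
F(x,\M)=c\min_l\|x-\mu_l\|^2+h(x)\quad\text{for all }x\text{ and }\M.
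\end{equation}
In particular:
\begin{itemize}
\item[(a)] If $\ell_{1_p}(x,\M)=\min_l\|x-\mu_l\|^2$, the method is Fisher consistent if and only if the contribution $\sum_{r\ne1_p}w_r\ell_r(x\circ r,\M)$ of the incomplete rows does not depend on $\M$.
\item[(b)] If $w_{1_p}=0$, the method is Fisher consistent only if $F$ does not depend on $\M$.
\end{itemize}
\end{theorem}

When $w_{1_p}>0$, one may choose the $\ell_r$ with $r\ne1_p$ freely and solve \eqref{eq:form} for $\ell_{1_p}$.
This is the augmented inverse probability weighted form: the complete rows must cancel, in expectation, whatever the incomplete rows add.
The proof of \eqref{eq:form} involves only $F$.
That characterization therefore holds beyond MCAR as well, with $w_r$ replaced by the conditional probability of $r$ given $X=x$.

\section{Examples}

We first evaluate the bound of Proposition~\ref{prop:two}.
Let $k=p=2$, and let $X$ be centered Gaussian with unit variances and correlation $\rho\in(0,1)$.
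The $k$-means centers are $\pm(b,b)^T$ with $b=\{(1+\rho)/\pi\}^{1/2}$ \citep{flury1990}.
If the entries are observed independently with probability $q\in(0,1)$, then $D=2qb^2$ and $2e=2q(1-q)b\{(2/\pi)^{1/2}-b\}$. Hence
\[
\liminf_nd(\hM,\cM_\KM)\ \ge\ (1-q)\sqrt{2q/\pi}\,\big(\sqrt2-\sqrt{1+\rho}\,\big)>0\quad\text{a.s.}
\]

Next, consider the numerical settings of \citet{terada2024}.
Their introductory example is a Gaussian mixture with $k=2$ and observation probabilities $(1/3,2/3)$, so its inconsistency follows from Theorem~\ref{thm:main}(b).
Their three-component mixtures are invariant under the reflection $x_1\mapsto3-x_1$.
Assume, as their error criterion implicitly does, that the $k$-means solution is unique.
Then it is invariant too, so either two centers share the second coordinate or all centers share the first.
On the other hand, by Lemma~\ref{lem:basic}(d) for the patterns with one observed variable, a $k$-POD solution has distinct entries in every column.
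Thus $\gamma(P)>0$ in these settings at every missing rate in $(0,1)$.
The importance of distinct coordinates was pointed out by \citet{guan2026}.
Theorems~\ref{thm:main} and~\ref{thm:gauss} show that inconsistency persists when no coordinates coincide.

Lastly, consider the rescaled partial distance $\ell_r=(p/\sum_jr_j)\min_l\|x-\mu_l\|_r^2$, with $\ell_0=0$, or the $k$-means loss applied after a fixed imputation rule.
Both equal the $k$-means loss on complete rows.
If a partial pattern has positive probability, the contribution of the incomplete rows tends to infinity when all centers equal $t1_p$ and $t\to\infty$.
By Theorem~\ref{thm:loss}(a), each of these methods is inconsistent for some finitely supported distribution.

\section{Conclusions}

We have proved that inconsistency is the typical behavior of the $k$-POD clustering under MCAR.
It holds for generic distributions when $k\ge2$, and for all positive densities when $k=2$ and the entries are missing independently.
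For $k\ge3$, exceptions with a positive density exist.
No change of the loss on the incomplete rows alone restores consistency, unless it makes their expected contribution constant.
We have given an explicit lower bound on the bias only for $k=2$.
The bias may be small, so the $k$-POD clustering can still be preferable in finite samples when complete cases are scarce.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

We use two lemmas, which are proved in Appendix~\ref{app:lemmas}.
They adapt classical facts about optimal quantizers \citep{pollard1982,graf2000} to several patterns.
For a family $\mathbf Q=(Q_r)$ of finite measures with finite second moments, indexed by nonzero patterns, put
\[
L_{\mathbf Q}(\M)=\sum_r\int\min_l\|x-\mu_l\|_r^2\,dQ_r(x).
\]
A point is a \emph{tie} in pattern $r$ if at least two indices $l$ minimize $\|x-\mu_l\|_r$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
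\item[(a)] $L_{\mathbf Q}$ attains its minimum. The distance from any minimizing sequence to the set of minimizers tends to zero.
\item[(b)] Suppose that $Q_{n,r}\to Q_r\ne0$ weakly and with second moments, for each $r$. Then any minimizers $\M_n$ of $L_{\mathbf Q_n}$ form a minimizing sequence for $L_{\mathbf Q}$.
\item[(c)] Let $\M$ minimize $L_{\mathbf Q}$, and let $a_r(x)$ be any measurable choice of a nearest center in pattern $r$. Then the centroid equations
\begin{equation}\label{eq:centroid}
\sum_rr_j\int_{\{a_r=l\}}(x_j-\mu_{lj})\,dQ_r=0
\end{equation}
hold for all $l,j$. Moreover, $L_{\mathbf Q}(\M')\le L_{\mathbf Q}(\M)+\|\M'-\M\|^2\sum_rQ_r(\Rb^p)$ for all $\M'$.
\item[(d)] Let $\M$ minimize $L_{\mathbf Q}$ and let $l\ne m$. For $Q_r$-almost every $x$ to which both $\mu_l$ and $\mu_m$ are nearest in pattern $r$, we have $x\circ r=\mu_l\circ r=\mu_m\circ r$.
\end{itemize}
\end{lemma}

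If a distribution has at least $k$ support points, its $k$-means solutions have distinct centers and clusters of positive mass.
Otherwise, one center could be removed at no cost and placed at a support point that is not a remaining center, which lowers the loss.
By (d), ties then have probability zero.

From now on, the solutions of a nonzero finite measure, and its membership in a subset of $\cP$, refer to its normalization.
The next lemma includes the $k$-means loss as the case $w_{1_p}=1$.

\begin{lemma}\label{lem:stable}
Let $Q$ have a unique $k$-POD solution $\M$.
Let $K$ be a compact set that contains the support of $Q$ and no tie for $\M$ in any pattern of $\cR$.
Let $a_r(x)$ be the index of the nearest center to $x\in K$ in pattern $r$.
Then every finite measure $Q'$ on $K$ that is weakly close enough to $Q$ has a unique solution $\M'$, given by
\begin{equation}\label{eq:formula}
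\mu'_{lj}=\frac{\sum_rw_rr_j\int_{\{a_r=l\}}x_j\,dQ'}{\sum_rw_rr_j\,Q'\{a_r=l\}} .
\end{equation}
The denominators are positive, $\M'\to\M$ as $Q'\to Q$, and $\M'$ gives the same assignments on $K$ as $\M$, without ties.
\end{lemma}

For $\M$ with distinct centers, its \emph{diagram} is the collection of open cells $V_l(\M)=\{x:\|x-\mu_l\|<\|x-\mu_m\|\text{ for all }m\ne l\}$.
We need the following observation.

\medskip
\noindent(G)\quad\emph{Suppose that $V_l(\M')=V_l(\M)$ for all $l$, and that for some $j$ the $j$th columns of $\M$ and $\M'$ agree and have distinct entries.
Then $\mu_l'=\mu_l+u$ for all $l$, where $u$ is orthogonal to all $\mu_l-\mu_m$.}

\medskip
Indeed, if the cells $l$ and $m$ share a facet, the bisector of $\mu_l,\mu_m$ is also that of $\mu_l',\mu_m'$.
So $\mu_l'-\mu_m'$ is a multiple of $\mu_l-\mu_m$, and column $j$ shows that the two are equal.
The common shift of these two centers keeps their midpoint on the bisector, and is thus orthogonal to $\mu_l-\mu_m$.
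Any two cells are joined by a chain of cells sharing facets, and (G) follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It suffices to show that each nonempty open $\cO\subset\cP$ contains a nonempty open set on which the conclusions hold.
We write $\M$ for $k$-means solutions and $\N=(\nu_1,\dots,\nu_k)^T$ for $k$-POD solutions.

\medskip
\emph{Step 1. There is a finitely supported $Q\in\cO$ with unique solutions $\M$ and $\N$, such that $\N$ has distinct entries in each column and no atom is a tie for $\M$ in pattern $1_p$ or for $\N$ in a pattern of $\cR$.}

Take $P_0\in\cO$ with a positive density, and a $k$-POD solution $\N$ of $P_0$.
For $r\in\cR$, the points $\nu_l\circ r$ are distinct.
Otherwise, all $x$ with $x\circ r$ near a repeated point would be ties, contrary to Lemma~\ref{lem:basic}(d).
So the ties lie in finitely many hyperplanes.
Cut $\Rb^p$ along these hyperplanes and those of a fine grid on a large cube.
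Move the mass of each resulting open convex piece to its barycenter, which is not a tie.
For a suitable cube and grid, the measure $Q$ so obtained is in $\cO$.

For any centers, $x\mapsto\min_l\|x-\mu_l\|_r^2-\|x\|_r^2$ is concave.
By Jensen's inequality, its integral does not decrease when $P_0$ is replaced by $Q$.
For the centers $\N$ the function is affine on each piece, so the integral is unchanged.
Hence $\N$ is a $k$-POD solution of $Q$.
Adding a small mass at each $\nu_l$ makes it unique, since $w_{1_p}>0$.

By Lemma~\ref{lem:stable}, we may now add sufficiently small masses at points that are not ties for $\N$, and keep uniqueness, the absence of ties and membership in $\cO$.
We continue to write $Q$ and $\N$ after each addition.
For small $\eta>0$, the point $\nu_l+\eta1_p$ is assigned to $l$ in every pattern.
By \eqref{eq:formula}, a small mass there slightly increases all coordinates of $\nu_l$ and fixes the other centers.
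Doing this for $l=1,\dots,k$ in turn makes the entries of each column distinct.

Next, let $\M$ be a $k$-means solution of $Q$. Its centers are distinct, since $Q$ has at least $k$ atoms.
Choose a small vector $v$ such that no point $\mu_l\pm v$ is a tie for $\N$.
By Lemma~\ref{lem:stable} applied at $2\sum_l\delta_{\mu_l}$, the matrix $\M$ is the unique $k$-means solution of $\sum_l(\delta_{\mu_l+v}+\delta_{\mu_l-v})$.
Adding a small multiple of this measure to $Q$ makes $\M$ the unique $k$-means solution.
No atom is a tie for $\M$, by Lemma~\ref{lem:basic}(d).

\medskip
\emph{Step 2. Some $Q\in\cO$ has unique solutions $\M$ and $\N$, each with distinct centers, whose diagrams differ.}

Take $Q$ from Step~1, and suppose that the two diagrams agree.
Fix a partial $r\in\cR$.
The ties for $\N$ in a pattern $r'$ lie in hyperplanes with normals $(\nu_l-\nu_m)\circ r'$, whose nonzero coordinates are exactly those of $r'$.
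So different patterns give different hyperplanes.
We can therefore find a point $y$, on a facet between two cells of pattern $r$, that has exactly two nearest centers $\nu_l,\nu_m$ in pattern $r$ and is not a tie in any other pattern of $\cR$.
Since $1_p\in\cR$ and the diagrams agree, $y$ is not a tie for $\M$.

Choose $x$ and $x'$ near $y$, with midpoint $z$, such that pattern $r$ assigns $x$ and $z$ to $l$, and $x'$ to $m$, without ties.
In the other patterns, and for $\M$, all three points are assigned as $y$ is.
For small $\epsilon>0$, consider the two elements
\[
Q'=Q+\epsilon(\delta_x+\delta_{x'}),\qquad Q''=Q+2\epsilon\delta_z
\]
of $\cO$.
By \eqref{eq:formula}, they have the same unique $k$-means solution.
Their unique $k$-POD solutions $\N'$ and $\N''$ agree in the columns with $r_j=0$.
For $r_j=1$, the formula for $\N'$ is obtained from that for $\N''$ by moving a mass $w_r\epsilon$ at $x'_j$ from cluster $l$ to cluster $m$. Thus
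\begin{equation}\label{eq:move}
\nu'_{mj}-\nu''_{mj}=\alpha_j(x'_j-\nu''_{mj}),\qquad
\nu'_{lj}-\nu''_{lj}=-\beta_j(x'_j-\nu''_{lj}),
\end{equation}
with $\alpha_j,\beta_j>0$.

Suppose that $\N'$ and $\N''$ have the same diagram.
The labels then agree, as both matrices are close to $\N$.
By (G), $\N'$ is the translate of $\N''$ by a vector $u$ orthogonal to $\nu''_l-\nu''_m$.
We have $u_j=0$ if $r_j=0$.
If $r_j=1$, then \eqref{eq:move} gives $(\alpha_j^{-1}+\beta_j^{-1})u_j=\nu''_{lj}-\nu''_{mj}\ne0$.
Hence $\ip{u}{\nu''_l-\nu''_m}>0$, a contradiction.
So the diagrams of $\N'$ and $\N''$ differ, and one of $Q'$ and $Q''$ has the required property.

\medskip
\emph{Step 3. Conclusion.}
Take $Q,\M,\N$ from Step~2.
For each permutation $\tau$, there are labels $l$ and $m\ne\tau(l)$ such that $V_l(\N)\cap V_m(\M)$ contains the closure of an open ball $B_\tau$.
Choose $\eta>0$ such that these inclusions persist when $\M$ and $\N$ move by at most $2\eta$.
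By Lemma~\ref{lem:basic}(a) and (b), $Q$ has an open neighborhood $\cO'\subset\cO$ in which all $k$-means and $k$-POD solutions are within $\eta$ of relabellings of $\M$ and $\N$, respectively.

The $P\in\cO'$ with $\min_\tau P(B_\tau)>0$ form a nonempty open set.
For such $P$, any $k$-POD solution and any $k$-means solution have $\err\ge\min_\tau P(B_\tau)$.
In particular, there is no common solution, and $\gamma(P)>0$.
By Proposition~\ref{prop:conv}, almost surely $\hM$ is eventually within $2\eta$ of a relabelling of $\N$, and then it satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let the support be the closure of the connected open set $G$, and suppose that the centers $c\pm v$ form a common solution.
Fix $r\in\cR$.
Since $X\circ r$ is not constant, Proposition~\ref{prop:two} gives $\ip{X-c}{v}\ip{X-c}{v}_r>0$ almost surely.
So $v\circ r\ne0$, and $\ip{x-c}{v}\ip{x-c}{v}_r\ge0$ on $G$ by continuity.
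The first factor takes both signs on $G$, and thus vanishes at some $x_0\in G$.
It changes sign across its zero hyperplane, so the second factor vanishes on that hyperplane near $x_0$.
Therefore $v\circ r$ is a nonzero multiple of $v$, and $v_j=0$ whenever $r_j=0$.
Each variable is missing in some $r\in\cR$, so $v=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
In this proof, $r$ ranges over all nonzero patterns.
Let $\M$ have the centers $\mu_l=l1_p$, and put $b_l=(l+\frac12)1_p$ for $l<k$.
Let $a_r(x)$ be the smallest index of a nearest center in pattern $r$, so that $a_r(x)>l$ if and only if $\ip{x-b_l}{r}>0$.
Let $\mathcal F$ be the finite-dimensional space of the functions
\[
f(x)=\sum_r\ip{v_{r,a_r(x)}}{x-\mu_{a_r(x)}},\qquad v_{r,l}\in\Rb^p,\quad v_{r,l}\circ r=v_{r,l},
\]
identified when they agree almost everywhere.

\medskip
\emph{Step 1. If $f\in\mathcal F$ is nonnegative almost everywhere, then $f=0$.}

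We ignore the finitely many hyperplanes of ties, off which $f$ is continuous.
Near $\mu_l$ we have $f(x)=\ip{\sum_rv_{r,l}}{x-\mu_l}$, so $\sum_rv_{r,l}=0$ for all $l$.
Put $t_{r,l}=\ip{v_{r,l}}{1_p}$ and
\[
g_{r,l}(y)=\ip{v_{r,l+1}-v_{r,l}}{y}-\tfrac12(t_{r,l}+t_{r,l+1}).
\]
Then $g_{r,l}(x-b_l)=\ip{v_{r,l+1}}{x-\mu_{l+1}}-\ip{v_{r,l}}{x-\mu_l}$ and $\sum_rg_{r,l}=0$.
Telescoping over $l$ therefore gives
\[
f(x)=\sum_{l=1}^{k-1}f_l(x-b_l),\qquad f_l(y)=\frac12\sum_r\sgn\ip{y}{r}\,g_{r,l}(y).
\]
Near $b_l$, each term other than the $l$th vanishes, because all its signs agree.
So $f_l\ge0$ near the origin.
Letting $y\to0$ along rays shows that $\sum_r(t_{r,l}+t_{r,l+1})\sgn\ip{y}{r}\le0$.
This function is odd, and hence zero.
The hyperplanes $\ip{y}{r}=0$ are distinct, and crossing one of them at a time gives $t_{r,l+1}=-t_{r,l}$ for all $r$.

Thus $f_l$ is positively homogeneous, and so it is nonnegative on all of $\Rb^p$.
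For a standard Gaussian vector $Y$ and $\kappa=E|Y_1|$, we have $E[Y\sgn\ip{Y}{r}]=\kappa r/\|r\|$. Hence
\[
E[f_l(Y)]=\frac\kappa2\sum_r\frac{t_{r,l+1}-t_{r,l}}{\|r\|}=-\kappa\sum_r\frac{t_{r,l}}{\|r\|}.
\]
These $k-1\ge2$ nonnegative numbers satisfy $E[f_{l+1}(Y)]=-E[f_l(Y)]$.
They all vanish, and $f=0$.

\medskip
\emph{Step 2. There is a distribution $Q_1$, with a positive density bounded by $Ce^{-\|x\|^2/4}$, for which $\M$ satisfies the centroid equations of each single pattern.}

We use exponential tilting, as in \citet{csiszar1975}.
Let $\varphi$ be the standard Gaussian density, and put $\Lambda(f)=\int e^f\varphi$ for $f\in\mathcal F$.
This is finite and smooth, since each $f$ grows at most linearly.
By Step~1 applied to $-f$, we have $\int\max(f,0)\varphi>0$ for $f\ne0$.
By homogeneity and compactness, this integral is at least a positive multiple of a norm of $f$.
It is also at most $\Lambda(f)$, so $\Lambda$ attains its minimum at some $f^\ast$.
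Let $Q_1$ have the density $e^{f^\ast}\varphi/\Lambda(f^\ast)$.
The first-order condition is $\int f\,dQ_1=0$ for all $f\in\mathcal F$, that is,
\begin{equation}\label{eq:each}
\int_{\{a_r=l\}}(x-\mu_l)\circ r\,dQ_1=0\quad\text{for all }r\text{ and }l.
\end{equation}

\emph{Step 3. Global optimality.}
Let $Q_0$ be the equal mixture of the uniform distributions on the balls of radius $\rho=(512k)^{-1/2}<1/16$ around the $\mu_l$.
Fix $r$ and $\M'$.
Put $\Delta=\max_l\min_m\|\mu_l-\mu'_m\|_r$ and $\bar\Delta=\min(\Delta,1/8)$, and let $\mathcal E_i$ be the value of $L_r(\M')-L_r(\M)$ under $Q_i$.
We claim that
\begin{equation}\label{eq:growth}
\mathcal E_0\ge\bar\Delta^2/(8k)\quad\text{and}\quad\mathcal E_1\ge-C\bar\Delta^2,
\end{equation}
where $C$ denotes constants that do not depend on $\M'$ or $r$.

If $\Delta>1/8$, one ball is at distance at least $1/16$ from all centers of $\M'$ in pattern $r$.
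Then $\mathcal E_0\ge1/(256k)-\rho^2=1/(512k)$, while $\mathcal E_1$ is bounded below because losses are nonnegative.

If $\Delta\le1/8$, relabel $\M'$ so that $\Delta=\max_l\|\mu_l-\mu_l'\|_r$.
This is possible because the $\mu_l$ are at least $1$ apart in pattern $r$.
Each ball is then assigned to its own center, so $\mathcal E_0\ge\Delta^2/k$.
Under $Q_1$, using $\M'$ with the old assignment $a_r$ costs at least $L_r(\M)$, by \eqref{eq:each}.
Passing from $\M$ to $\M'$ changes each squared distance by at most $C\Delta(1+\|x\|)$.
Hence reassigning $x$ gains at most $C\Delta(1+\|x\|)$, and it gains nothing unless $x$ is within $C\Delta(1+\|x\|)$ of one of the bisectors of $\M$ in pattern $r$.
Summing over the shells $i-1\le\|x\|<i$, the total gain is at most $C\Delta^2\sum_{i\ge1}i^{p+1}e^{-(i-1)^2/4}$.
This proves \eqref{eq:growth}.

Take $P=(1-\epsilon)Q_0+\epsilon Q_1$ with $\epsilon>0$ small.
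By \eqref{eq:growth}, $\M$ minimizes every $L_r$ and is the unique minimizer of $L_{1_p}$.
It is therefore the unique minimizer of $\sum_rw_rL_r$ whenever $w_{1_p}>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
The $k$-means solutions for $OX$ are the rotated solutions for $X$.
It suffices to treat one solution $\M$ and to find at most $p-2$ exceptional values of $q$.
For $l\ne m$ and a unit vector $u$, let
\[
g_{lm}(u)=E\Big[\ip{u}{X-\mu_l}\,1\big\{\ip{u}{X}<\ip{u}{\mu_l+\mu_m}/2\big\}\Big].
\]
A component $N(\theta,\Sigma)$ contributes its weight times $\ip{u}{\theta-\mu_l}\Phi(z)-s\Phi'(z)$.
Here $\Phi$ is the standard normal distribution function, $s=(u^T\Sigma u)^{1/2}$ and $z=\ip{u}{(\mu_l+\mu_m)/2-\theta}/s$.
So $g_{lm}$ is real analytic on the sphere, which is connected.
If $u$ is orthogonal to $\mu_l-\mu_m$, then $g_{lm}(u)=-E[(\ip{u}{X-\mu_l})_-]<0$.
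Hence the zero set of $g_{lm}$ is null.

For almost every $O$, its first row $u$ thus has all $g_{lm}(u)\ne0$ and all $\ip{u}{\mu_l}$ distinct.
Let $l$ and $m$ index the smallest and the second smallest of the latter numbers.
Fix nearest-center assignments $a_r$ for the rotated solution, and put $c_r=E[\ip{u}{X-\mu_l}1\{a_r(OX)=l\}]$, which does not depend on $q$.
Then $c_{(1,0,\dots,0)}=g_{lm}(u)\ne0$, and $c_{1_p}=0$ by the centroid equations of the $k$-means loss.
If the rotated solution is also a $k$-POD solution, then \eqref{eq:centroid} with $j=1$ gives
\[
\sum_{r:\,r_1=1}c_r\Big(\frac q{1-q}\Big)^{r_2+\dots+r_p}=0 .
\]
The left side is a polynomial in $q/(1-q)$ of degree at most $p-2$ with a nonzero constant term.
It has at most $p-2$ roots.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss}}

As in \citet{savage1971}, we use the concavity of the minimal expected loss as a function of the distribution.
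The following lemma lets us do so without differentiating the loss.

\begin{lemma}\label{lem:exchange}
Let $H(x,\theta)$ be a real function, let $Q_0,Q_1$ be finitely supported measures, and let $\sigma$ be a finitely supported signed measure.
Put $Q_s=(1-s)Q_0+sQ_1$.
Suppose that, for some $t_0>0$, the point $\theta_s$ minimizes $\int H(x,\cdot)\,d(Q_s+t\sigma)$ for all $s\in[0,1]$ and $|t|\le t_0$.
If $A(s)=\int H(x,\theta_s)\,d\sigma$ is continuous on $[0,1]$, then it is constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Clearly \eqref{eq:form} implies Fisher consistency. We prove the converse.

\medskip
\emph{Step 1. The loss depends only on a nearest center.}
Let $\M$ have distinct centers and let $x\in V_1(\M)$.
Let $\M'$ be close to $\M$, with $\mu_1'=\mu_1$, and put
\[
\sigma_t=\delta_{\mu_1}+t\delta_x,\qquad\rho_s=\sum_{m=2}^k\big\{(1-s)\delta_{\mu_m}+s\delta_{\mu_m'}\big\}.
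\]
Apply Lemma~\ref{lem:stable} to the $k$-means loss at $\sum_l\delta_{\mu_l}$, where $K$ is the union of $\{x\}$ and small closed balls around the centers.
If $\|\M'-\M\|$, $t\ge0$, $|\lambda-1|$ and $|\lambda'-1|$ are small, then for all $s\in[0,1]$ the measure $\lambda\sigma_t+\lambda'\rho_s$ has a unique $k$-means solution $\M(s,t)$.
Its centers are $(\mu_1+tx)/(1+t)$ and $(1-s)\mu_m+s\mu_m'$ for $m\ge2$, whatever $\lambda$ and $\lambda'$ are.

We now use Fisher consistency and Lemma~\ref{lem:exchange} twice.
Along the segment in $s$, with $\sigma=\sigma_t$, we find that $\int F(\cdot,\M(s,t))\,d\sigma_t$ does not depend on $s$.
Along the segment in $t$, with $\sigma=\rho_s$, we find that $\int F(\cdot,\M(s,t))\,d\rho_s$ does not depend on $t$.
Let $W(s,t)$ be the sum of these two integrals, which is the minimal loss for $\sigma_t+\rho_s$.
Then $W(s,t)-W(s,0)$ does not depend on $s$.
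The optimality of $\M(s,0)$ and $\M(s,t)$ gives, for $t>0$,
\[
F(x,\M(s,t))\le\frac{W(s,t)-W(s,0)}t\le F(x,\M(s,0)).
\]
Letting $t\downarrow0$ for $s=0$ and $s=1$ yields $F(x,\M)=F(x,\M')$.

For fixed $x$ and $\mu_1$, the function $F$ is thus locally constant on the set of tuples $(\mu_2,\dots,\mu_k)$ of distinct points with $\|x-\mu_m\|>\|x-\mu_1\|$.
Since $p\ge2$, this set is connected: it is a connected open set minus finitely many subspaces of codimension $p$.
By continuity, $F$ is constant on its closure, which contains $(\mu_1,\dots,\mu_1)$.
Let $f(x,\mu)$ be the value of $F$ when all centers equal $\mu$.
We have shown that
\[
F(x,\M)=f(x,\mu_l)\quad\text{whenever $\mu_l$ is a nearest center to $x$.}
\]
Taking the centers $\mu,\mu',\dots,\mu'$ gives
\begin{equation}\label{eq:radial}
f(x,\mu)=f(x,\mu')\quad\text{whenever }\|x-\mu\|=\|x-\mu'\|.
\end{equation}

\emph{Step 2. The expectation of $f$ is minimized at the mean.}
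Let $Q$ be a finitely supported distribution with mean $\bar\mu$, and let $\mu\in\Rb^p$.
Add to $Q$ unit masses at $z_m=mT1_p$ for $m=2,\dots,k$.
The $k$-means loss of the centers $\bar\mu,z_2,\dots,z_k$ is bounded in $T$.
So every solution has a center within a bounded distance of each $z_m$, and one within a bounded distance of the support of $Q$.
For large $T$, the clusters are therefore this support and the singletons $\{z_m\}$, and the above centers form the unique solution.
Comparing them with $\mu,z_2,\dots,z_k$ for large $T$, and using Step~1, we get
\begin{equation}\label{eq:mean}
\int f(x,\bar\mu)\,dQ\le\int f(x,\mu)\,dQ .
\end{equation}

\emph{Step 3. The form of $f$.}
Fix $\mu$, and let $\sigma=\delta_{\lambda x+(1-\lambda)y}-\lambda\delta_x-(1-\lambda)\delta_y$ with $\lambda\in[0,1]$.
Its mass and first moment are zero.
Choose finitely supported distributions $Q_0$ and $Q_1$, with means $0$ and $\mu$, that give positive mass to the three points involved.
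By \eqref{eq:mean} and Lemma~\ref{lem:exchange} with $\theta_s=s\mu$, we have $\int\{f(\cdot,\mu)-f(\cdot,0)\}\,d\sigma=0$.
So this difference is affine:
\[
f(x,\mu)-f(x,0)=\ip{\alpha(\mu)}{x}+\beta(\mu),\qquad\alpha(0)=0 .
\]
For $\mu\ne\mu'$, the affine function $f(\cdot,\mu)-f(\cdot,\mu')$ vanishes on the bisector, by \eqref{eq:radial}.
Hence $\alpha(\mu)-\alpha(\mu')=-2c(\mu,\mu')(\mu-\mu')$ for a scalar $c(\mu,\mu')$.
Adding these relations around a nondegenerate triangle shows that its three sides have the same scalar.
As $p\ge2$, any two segments are linked by a chain of such triangles, so the scalar is a constant $c$.

The affine functions $f(x,\mu)-f(x,0)$ and $c(\|x-\mu\|^2-\|x\|^2)$ of $x$ now have the same gradient, and both vanish at $\mu/2$.
Thus $f(x,\mu)=c\|x-\mu\|^2+h(x)$.
Taking a point mass in \eqref{eq:mean} gives $c\ge0$.
With Step~1, this proves \eqref{eq:form}.

\medskip
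\emph{Step 4. Statements (a) and (b).}
Let $g_\M(x)=\min_l\|x-\mu_l\|^2$. In both cases, \eqref{eq:form} reads
\[
(c-w_{1_p})\,g_\M(x)+h(x)=\sum_{r\ne1_p}w_r\ell_r(x\circ r,\M).
\]
The functional $\mathcal Dg=\sum_{z\in\{0,1\}^p}(-1)^{p-z_1-\dots-z_p}g(z)$ vanishes on every function that omits a variable.
So $(c-w_{1_p})\mathcal Dg_\M$ does not depend on $\M$.
If all centers are $0$, then $\mathcal Dg_\M=0$, because $p\ge2$.
Now move one center to $t1_p$ with $t=2-1/p$.
On $\{0,1\}^p$, this changes $g_\M$ only at $1_p$, where it decreases by $t$.
Then $\mathcal Dg_\M=-t\ne0$, and so $c=w_{1_p}$.
This gives (b) and the necessity in (a). The sufficiency in (a) is immediate from \eqref{eq:form}.
\end{proof}

\section{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) From any subsequence of a minimizing sequence $\M_n$, extract a further one along which each entry converges in $[-\infty,\infty]$.
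Form $\M_n'$ from $\M_n$ by replacing each entry that has a finite limit by that limit. Then $\|\M_n-\M_n'\|\to0$.
Fix an index $i$ of this subsequence.
For all $x,r,l$, the distance $\|x-\mu_{n,l}\|_r$ tends either to $\infty$ or to $\|x-\mu'_{i,l}\|_r$.
By Fatou's lemma, $L_{\mathbf Q}(\M_i')\le\liminf_nL_{\mathbf Q}(\M_n)=\inf L_{\mathbf Q}$.
So each $\M_i'$ is a minimizer, and both assertions follow.

(b) Rescale $Q_{n,r}$ to have the mass of $Q_r$.
This changes $L_{\mathbf Q_n}$ by a factor $1+o(1)$, uniformly in $\M$.
The normalized measures converge in $W_2$, and $x\mapsto\min_l\|x-\mu_l\|_r$ is $1$-Lipschitz.
Minkowski's inequality under optimal couplings then gives
\[
L_{\mathbf Q}(\M)^{1/2}=(1+o(1))L_{\mathbf Q_n}(\M)^{1/2}+o(1),
\]
uniformly in $\M$.
Apply this to $\M_n$ and to a minimizer $\M^\ast$ of $L_{\mathbf Q}$, and use $L_{\mathbf Q_n}(\M_n)\le L_{\mathbf Q_n}(\M^\ast)$.

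(c) The quadratic function $\M'\mapsto\sum_r\int\|x-\mu'_{a_r(x)}\|_r^2\,dQ_r$ is at least $L_{\mathbf Q}(\M')$, with equality at $\M$.
It is therefore minimized at $\M$, and its vanishing gradient gives \eqref{eq:centroid}.
Its value at $\M'$ is then $L_{\mathbf Q}(\M)+\sum_r\int\|\mu'_{a_r(x)}-\mu_{a_r(x)}\|_r^2\,dQ_r$, which gives the inequality.

(d) Let $B$ be any Borel set of points to which both $\mu_l$ and $\mu_m$ are nearest in pattern $r$.
Equation \eqref{eq:centroid} holds whether $a_r$ sends $B$ to $l$ or to $m$, with all other assignments fixed.
Subtracting gives $\int_B(x-\mu_l)\circ r\,dQ_r=0$.
As $B$ is arbitrary, $x\circ r=\mu_l\circ r$ almost everywhere on the set in question. The same holds for $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For $Q'=Q$, the denominators in \eqref{eq:formula} are positive.
Otherwise some $\mu_{lj}$ could be changed freely without increasing the loss, contrary to uniqueness.
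The sets $\{a_r=l\}$ are both open and closed in $K$, so the numerators and denominators are weakly continuous in $Q'$.
By Lemma~\ref{lem:basic}(a) and (b), when $Q'$ is close to $Q$, every solution of $Q'$ is close to $\M$ after relabelling.
Since $K$ is compact and has no ties, such a solution gives the assignments $a_r$ on $K$, without ties.
Then \eqref{eq:centroid} forces it to equal \eqref{eq:formula}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Put $B(s)=\int H(x,\theta_s)\,dQ_s$.
The function $B(s)+tA(s)$ is a minimum of affine functions of $(s,t)$, and so it is concave.
Midpoint concavity for the points $(s+\eta,\pm t_0)$ and $(s-\eta,\mp t_0)$ gives
\[
t_0|A(s+\eta)-A(s-\eta)|\le2B(s)-B(s+\eta)-B(s-\eta).
\]
Fix $0<a<b<1$, take $\eta=(b-a)/(2n)$, and sum over $s=a+i\eta$ for $i=1,\dots,2n-1$.
Keeping only the odd $i$ on the left, we obtain
\[
t_0|A(b)-A(a)|\le\{B(a+\eta)-B(a)\}-\{B(b)-B(b-\eta)\}.
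\]
The concave function $B$ is continuous on $(0,1)$, so the right side tends to zero as $n\to\infty$.
Thus $A$ is constant on $(0,1)$, and on $[0,1]$ by continuity.
\end{proof}

\end{document}
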